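# Rapid Mixing at the Computational Threshold of Sparse Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with Markov chain Monte Carlo for sparse PCA, sparse tensor PCA and planted clique. The standard local chains for these problems need a polynomially stronger signal than the best efficient algorithms. We close this gap with one Metropolis chain, which changes one coordinate at a time, runs at a fixed temperature, and knows neither the sparsity nor the signal strength. Its target is a generalized Bayesian posterior based on rank-one fits by a sparse vector plus a constant. For binary signals, at every tensor order and every sparsity $k\le n/3$, we prove that it mixes rapidly from every initial state, down to $O(\sqrt{\ln n})$ times the conjectured computational threshold. Below the threshold, we determine the logarithm of its mixing time up to constants, and it matches the known subexponential algorithms. Both results extend to signed signals with $k\le\sqrt n$.

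## 1 Introduction

This paper deals with the recovery of a sparse vector $u\in\mathbb R^n$ from a noisy tensor of order $r\ge2$,
$$Y=\frac{\lambda}{k^{r/2}}\,u^{\otimes r}+W. \tag{1}$$
The vector $u$ has $k$ non-zero entries. They equal $1$ in the *binary* model and $\pm1$ in the *signed* model. Depending on the noise $W$, this covers sparse principal component analysis [13], tensor clustering [17] and planted clique [12].

For Gaussian noise, and up to logarithmic factors, recovery is possible as soon as $\lambda\gtrsim\sqrt k$. In the binary model, recovery in polynomial time is conjectured to be possible exactly above
$$\lambda_{\rm alg}=\min\Big\{k^{r/2},\ \frac{n^{(r-1)/2}}{k^{r/2-1}}\Big\},$$
see [17, 6]. In the signed model with $k\le\sqrt n$, the conjectured threshold is also $k^{r/2}$, see [3, 7].

A standard way to attack such problems is to run a local Markov chain on a tempered posterior. The available theory is mostly negative. The Metropolis process on cliques misses planted cliques of size $n^\alpha$ for every $\alpha<1$ [12, 5]. The Gibbs measures of sparse PCA have deep free energy wells [2]. For the binary model (1), Chen, Sheehan and Zadik [6] proved that low-temperature local chains on $k$-subsets have the threshold
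$$\min\{k^{r-1/2},\ n^{r-1}/k^{r-3/2}\},$$
which exceeds $\lambda_{\rm alg}$ by a polynomial factor. This is called the *local-to-computational gap*.

There are roughly two known ways around such gaps. The first is to enlarge the state space and choose the starting point carefully. Gheissari, Jagannath and Xu [11] recover cliques of size $C\sqrt n$ by starting from the full vertex set, while descent on their energy fails from the empty set. Lovig, Sheehan, Tsirkas and Zadik [16], whose work is the closest to ours, reach $\lambda_{\rm alg}$ up to logarithms by greedy search. For $k\lesssim\sqrt n$ they start from two correct coordinates, found by $O(n^2)$ restarts. For larger $k$ they use a two-stage method that knows $k$ and starts from the all-ones vector. The second way is to modify the dynamics: Das and Schramm [8] reach the threshold of dense tensor PCA from a random start, by annealing and averaging along the trajectory.

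These results concern particular trajectories, and do not bound a mixing time. To our knowledge, it has remained open whether a local chain on a posterior for (1) can reach equilibrium in polynomial time at $\lambda_{\rm alg}$, whatever its initial state.

Our contribution has two parts. First, we give such a chain. Each candidate support is scored by its best rank-one fit, in which the amplitude is free and the unselected coordinates share a common level instead of being set to zero. For $\lambda\ge C\lambda_{\rm alg}\sqrt{\ln n}$, the resulting posterior has no spurious local mode, and the relaxation time of the chain is at most $16n$. In particular, the chain finds planted cliques of size $C\sqrt{n\ln n}$ from any initial set.

Second, we analyze the same chain in the hard regime. Its mixing time is $n^{\Theta(R)}$, where $R=(k^r\ln n/\lambda^2)^{1/(r-1)}$. This is the trade-off between time and signal attained by the exhaustive-search methods of [9, 7]. So a single sampler, which is not told the regime, reproduces both the polynomial threshold and the subexponential trade-off.

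## 2 Our procedure

We denote by $\|\cdot\|$ the Euclidean norm of a vector or a tensor, by $\mathbf 1$ the all-ones vector, and by $|\sigma|$ the number of non-zero entries of $\sigma$. We put $a=\lambda/k^{r/2}>0$, so that $Y=au^{\otimes r}+W$.

### 2.1 Constrained rank-one models

Let $\mathcal A=\{0,1\}$ in the binary model and $\mathcal A=\{-1,0,1\}$ in the signed model. The set of configurations is
$$\Omega=\{\sigma\in\mathcal A^n:|\sigma|\le s_{\max}\}.$$
We take $s_{\max}=n$ except in Section 5.2. To each configuration we associate the cone
$$\mathcal C_\sigma=\{b\sigma+c\mathbf 1: b\ge0,\ c\ge0\},$$
where $c$ is constrained to be $0$ in the signed model. The decrease in squared error achieved by the best rank-one fit in this cone is
$$E(\sigma)=\max_{x\in\mathcal C_\sigma}H(x),\qquad H(x)=\|Y\|^2-\|Y-x^{\otimes r}\|^2=2\langle Y,x^{\otimes r}\rangle-\|x\|^{2r}.$$
Optimizing over the norm of $x$ gives
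$$E(\sigma)=\max_{x\in\mathcal C_\sigma,\ \|x\|=1}\langle Y,x^{\otimes r}\rangle_+^2, \tag{2}$$
with $E(0)=0$ in the signed model.

### 2.2 Learning the support

Fix $\beta>0$, $\kappa>0$ and $A\ge0$. Let $\ell:\Omega\to\mathbb R$ be any function such that
$$|\ell(\sigma)-\beta E(\sigma)|\le A\ln n\quad\text{for all }\sigma. \tag{3}$$
The basic choice is $\ell=\beta E$. The tolerance allows numerical errors and a fully Bayesian version, see Section 4. The generalized posterior is
$$\mu(\sigma)=\frac{w(\sigma)}{w(\Omega)},\qquad w(\sigma)=n^{-\kappa|\sigma|}e^{\ell(\sigma)},$$
where the weight of a set is the sum of the weights of its elements.

Exponential weights on constrained fits, with a sparsity prior and a Metropolis exploration of supports, are used by Rigollet and Tsybakov [18] for regression and by Gaïffas and Michel [10] for clustering. The constant component is related to the degree test of Kučera [14] and to the all-ones initializations of [11, 16]. It averages over the unselected coordinates, in the spirit of landscape smoothing [1].

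We call *symmetric* the signed model with $r$ even. In this case $E(\sigma)=E(-\sigma)$ and $u$ is identifiable only up to sign. We then require $\ell(\sigma)=\ell(-\sigma)$ and put $U=\{u,-u\}$. Otherwise we put $U=\{u\}$.

### 2.3 Main steps

Two vectors of $\mathcal A^n$ are *neighbors* if they differ in exactly one coordinate. Start from any $\sigma\in\Omega$ and repeat the following.

1. With probability $1/2$, do nothing.
2. Otherwise, draw a neighbor $\sigma'$ uniformly at random. If $\sigma'\in\Omega$, move to it with probability $\min\{1,w(\sigma')/w(\sigma)\}$.

This chain is reversible with respect to $\mu$. We denote its kernel by $P$ and its inverse spectral gap by $t_{\rm rel}$. Its mixing time is
$$t_{\rm mix}=\min\Big\{t:\max_{\sigma\in\Omega}\|P^t(\sigma,\cdot)-\mu\|_{\rm TV}\le1/4\Big\}.$$
In the symmetric case, $t_{\rm rel}$ and $t_{\rm mix}$ refer to the Markov chain induced on the pairs $\{\sigma,-\sigma\}$.

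## 3 Main results

We make the following assumption on the noise.

**Assumption (W).** We have $W=W_0+D$. For every fixed tensor $T$ with $\|T\|=1$,
$$\mathbb P\big(\langle W_0,T\rangle>\nu\sqrt t\big)\le e^{-t}\quad\text{for }0<t\le4s_{\max}\ln n.$$
If $r\ge3$ then $D=0$. If $r=2$, $D$ is a symmetric matrix of operator norm at most $1$.

Independent $N(0,1)$ entries satisfy (W) with $\nu=\sqrt2$ and $D=0$. The behavior of the chain is governed by the two numbers
$$R=\Big(\frac{\ln n}{a^2}\Big)^{1/(r-1)},\qquad k_0=\begin{cases}\max\{1,k^2/n\}&\text{in the binary model,}\\ 1&\text{in the signed model.}\end{cases}$$

In both theorems, $\kappa_0$ depends only on $(r,\nu,\beta,A)$, and $C$ depends only on these and on $\kappa$. We assume (W), $\kappa\ge\kappa_0$, $n\ge C$ and $1\le k\le\min\{n/3,s_{\max}\}$. The vector $u\in\mathcal A^n$ with $|u|=k$ is arbitrary. The conclusions hold on an event of probability at least $1-n^{-2}$, simultaneously for all $\ell$ as in Section 2.2.

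**Theorem 3.1.** *If $k_0\ge CR$, then the elements of $U$ are the only local maxima of $w$, and*
$$\mu(U)\ge1-\frac1n,\qquad t_{\rm rel}\le16n,\qquad t_{\rm mix}\le Cn\,(n\ln n+\lambda^2).$$

The proof is given in Section 6.3. The condition $k_0\ge CR$ reads $\lambda^2\ge C^{r-1}k^rk_0^{1-r}\ln n$. In the binary model this is
$$\lambda\ge C'\lambda_{\rm alg}\sqrt{\ln n}.$$
Hence the chain has no local-to-computational gap, at any order $r$ and any sparsity $k\le n/3$. This is consistent with the lower bound of [6], which concerns another target distribution, with a fixed support size and no constant component.

The next theorem covers weaker signals. Its condition $k\ge CR$ means $\lambda^2\ge C'k\ln n$, which is the statistical threshold up to a logarithmic factor.

**Theorem 3.2.** *If $k\ge CR$, then*
$$\mu(U)\ge1-\frac1n\qquad\text{and}\qquad t_{\rm mix}\le(1+\lambda^2)\,n^{C(1+R)}.$$
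*If moreover $R\ge k_0$, then $t_{\rm mix}\ge n^R/2$.*

The proof is given in Section 6.4. When $R\ge k_0$ we have $\lambda^2\le n^r\ln n$, so the two bounds give
$$\ln t_{\rm mix}\asymp R\ln n.$$
The algorithms of [9] for $r=2$ and of [7] for general $r$ enumerate supports of size about $R$, and have the same exponent up to logarithmic factors. These papers also give low-degree evidence that the trade-off is optimal for sufficiently sparse signed signals.

The roles of $R$ and $k_0$ can be seen without noise. If $\sigma$ consists of $j$ correct coordinates in the binary model, then
$$E(\sigma)=a^2\Big(j+\frac{(k-j)^2}{n-j}\Big)^r.$$
One more correct coordinate gains an amount of order $a^2(j+k_0)^{r-1}$, and costs $\kappa\ln n$ in the prior. The gain dominates once $j+k_0\gg R$. So the constant component is worth $k^2/n$ correct coordinates. The main task of the proof is to show that, in the presence of noise, no other configuration traps the chain.

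The constant component matters. If the signed chain, which lacks it, is run on a binary signal, then Theorem 3.2 gives slow mixing for $1\ll R\ll k^2/n$. In this range the binary chain mixes rapidly.

Two questions are left open. For signed signals with $k\gg\sqrt n$, spectral methods succeed at $\lambda\approx n^{r/4}$, and so does the local search of [16] for odd $r$, but our chain does not. Also, by Theorem 3.2, the factor $\sqrt{\ln n}$ cannot be removed for our chain. For planted clique, [11] avoids this factor from its special initial state.

## 4 Implementation

### 4.1 Cost of one step

The quantity $\langle Y,(b\sigma+c\mathbf 1)^{\otimes r}\rangle$ is a homogeneous polynomial in $(b,c)$ with $r+1$ coefficients. When $\sigma_i$ changes, they can be updated by reading only the entries of $Y$ that have an index equal to $i$. In the signed model this gives $E(\sigma)$ directly.

In the binary model, let $x_t$ be the unit vector proportional to $(1-t)\sigma+t\mathbf 1$, with $x_t=\mathbf 1/\sqrt n$ if $\sigma=0$. Put $Z_\sigma(t)=\langle Y,x_t^{\otimes r}\rangle$. Then $E(\sigma)=\max_{t\in[0,1]}Z_\sigma(t)_+^2$. The function $Z_\sigma$ is bounded by $\|Y\|$ and is $r\sqrt n\|Y\|$-Lipschitz. So a grid of size polynomial in $n$ and $\|Y\|$ gives the accuracy required by (3).

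### 4.2 A fully Bayesian version

Consider the binary model with standard Gaussian noise. Give $\sigma$ the prior proportional to $n^{-\kappa|\sigma|}$. Let the mean tensor be $\tau x_t^{\otimes r}$, where $t$ is uniform on $[0,1]$ and $\tau$ has density $(1+\tau)^{-2}$ on $\mathbb R_+$. The exact posterior of $\sigma$ is then $\mu$, with
$$\ell(\sigma)=\ln\int_0^1\!\!\int_0^\infty e^{\tau Z_\sigma(t)-\tau^2/2}\,\frac{d\tau\,dt}{(1+\tau)^2}.$$
The exponent has maximum $E(\sigma)/2$, attained at some $\tau\le\|Y\|$.

Suppose that $\|Y\|\le n^m$ for a fixed $m\ge1$, which holds with high probability for some such $m$ when $\lambda$ is polynomial in $n$. For large $n$, the exponent stays within $1$ of its maximum on a square of side $n^{-2m-1}$, whose prior mass is at least $n^{-6m-3}$. Thus (3) holds with $\beta=1/2$ and $A=6m+4$, and both theorems apply to this posterior.

## 5 Two applications

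### 5.1 Planted clique

Plant a clique with indicator $u$ in $G(n,1/2)$. Put $Y_{ij}=1$ for edges, $Y_{ij}=-1$ for non-edges, and $Y_{ii}=0$. Then $a=1$, $\lambda=k$ and $D=-\operatorname{diag}(u)$. The entries of $W_0$ above the diagonal are independent signs or zeros, so $\mathbb Ee^{\langle W_0,T\rangle}\le e^{\|T\|^2}$ and (W) holds with $\nu=2$. Here $R=\ln n$, and we obtain the following.

**Corollary 5.1.** *With probability at least $1-n^{-2}$:*

- *if $C\sqrt{n\ln n}\le k\le n/3$, then $t_{\rm mix}\le Cnk^2$;*
- *if $C\ln n\le k\le\sqrt{n\ln n}$, then $t_{\rm mix}=n^{\Theta(\ln n)}$.*

*In both cases the planted clique has stationary probability at least $1-1/n$.*

The score of a vertex set depends only on its size and on the numbers of edges inside it, across its boundary and outside it.

### 5.2 Spiked covariance

Let $X_1,\dots,X_N$ be i.i.d. centered Gaussian vectors with covariance $\Sigma=I+\theta uu^\top/k$, where $u$ is signed and $0<\theta\le1$. Put
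$$Y=\sqrt N\Big(\frac1N\sum_jX_jX_j^\top-I\Big),\qquad s_{\max}=\min\{n,\lfloor N/\ln n\rfloor\}.$$
Then $\lambda=\theta\sqrt N$ and $R=k^2\ln n/(N\theta^2)$.

For $\|T\|=1$, diagonalization gives $\langle W,T\rangle=N^{-1/2}\sum_{j,l}\gamma_l(g_{jl}^2-1)$, with independent standard normal $g_{jl}$ and $\sum_l\gamma_l^2\le4$. Since $\mathbb Ee^{z(g^2-1)}\le e^{2z^2}$ for $|z|\le1/4$, we get $\mathbb Ee^{\eta\langle W,T\rangle}\le e^{8\eta^2}$ for $0\le\eta\le\sqrt N/8$. For $t\le4N$, Chernoff's bound with $\eta=\sqrt t/20$ yields (W) with $\nu=21$.

**Corollary 5.2.** *Let $k\le n/3$ and $N\ge Ck\ln n/\theta^2$. With probability at least $1-n^{-2}$, we have $\mu(\{u,-u\})\ge1-1/n$ and*
$$t_{\rm mix}\le(1+N)\,n^{C(1+k^2\ln n/(N\theta^2))}.$$
*If $N\ge Ck^2\ln n/\theta^2$, then $t_{\rm mix}\le Cn(n\ln n+N)$.*

## 6 Proofs

Throughout, $n$ is large enough, $e_i$ is the $i$-th basis vector, and $\operatorname{av}_{i\in I}$ is the average over $I$. We put
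$$L=\ln n,\qquad C_0=2^{r+3}\nu+2,\qquad\omega=C_0\sqrt L,\qquad\xi(x)=\langle W,x^{\otimes r}\rangle.$$

### 6.1 Some preliminary tools

For $\varphi:\Omega\to\mathbb R$, define
$$\mathcal D(\varphi)=\sum_{\{\sigma,\sigma'\}}\min\{w(\sigma),w(\sigma')\}\,(\varphi(\sigma)-\varphi(\sigma'))^2,$$
where the sum is over pairs of neighbors in $\Omega$. A state has at most $2n$ neighbors, so the Dirichlet form of the chain is at least $\mathcal D(\varphi)/(4n\,w(\Omega))$. The variational formula for the spectral gap therefore gives
$$\sum_\sigma w(\sigma)(\varphi(\sigma)-\varphi(u))^2\le\Gamma\,\mathcal D(\varphi)\ \text{ for all }\varphi\quad\Longrightarrow\quad t_{\rm rel}\le4n\Gamma. \tag{4}$$
In the symmetric case only even functions $\varphi$ have to be considered. So in all cases $\varphi$ is constant on $U$.

We also use the standard bound for lazy irreducible reversible chains [15, Chapter 12]:
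$$t_{\rm mix}\le\Big\lceil t_{\rm rel}\ln\frac{4}{\min_\sigma\mu(\sigma)}\Big\rceil. \tag{5}$$

The first lemma is a form of the ascending-path argument of [19, 4, 6], with several roots.

**Lemma 6.1.** *Let $\mathcal R\subset\Omega$. Suppose that every $\sigma\notin\mathcal R$ has a neighbor $\sigma^+\in\Omega$ with $w(\sigma^+)\ge n^3w(\sigma)$. Let $\sigma^*\in\mathcal R$ be the state reached by iterating $\sigma\mapsto\sigma^+$, with $\sigma^*=\sigma$ on $\mathcal R$. Then, for all $\tau\in\mathcal R$ and all $\varphi$,*
$$\sum_{\sigma:\,\sigma^*=\tau}w(\sigma)\le\frac{w(\tau)}{1-2n^{-2}},\qquad\sum_\sigma w(\sigma)(\varphi(\sigma)-\varphi(\sigma^*))^2\le4\mathcal D(\varphi).$$

*Proof.* The iteration stops because $w$ increases. For any state $\tau$, the states with $\sigma^+=\tau$ have total weight at most $2n^{-2}w(\tau)$. Summing a geometric series gives the first claim.

Put $\psi(\sigma)=\varphi(\sigma)-\varphi(\sigma^*)$ and $V=\sum_\sigma w(\sigma)\psi(\sigma)^2$. The function $\psi$ vanishes on $\mathcal R$, and for $\sigma\notin\mathcal R$,
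$$\psi(\sigma)^2\le2(\varphi(\sigma)-\varphi(\sigma^+))^2+2\psi(\sigma^+)^2.$$
Multiply by $w(\sigma)$ and sum. The pairs $\{\sigma,\sigma^+\}$ are distinct, so $V\le2\mathcal D(\varphi)+4n^{-2}V$. The second claim follows. ∎

The second lemma controls the noise. We only bound its *average* effect over a class of moves, since this average is small uniformly over $\Omega$. The *cells* of $\sigma$ are the at most nine classes of coordinates on which the pair $(\sigma_i,u_i)$ is constant. We put
$$h(\sigma)=\max\big\{1,\min\{|\sigma|,|\sigma-u|\}\big\}.$$

**Lemma 6.2.** *With probability at least $1-n^{-2}$, the following hold for all $\sigma\in\Omega$.*

*(a) If $x,x'\in\operatorname{span}(\sigma,\mathbf 1)$ have norm at most $1$, then*
$$|\xi(x)-\xi(x')|\le\omega\sqrt{\max\{1,|\sigma|\}}\ \|x-x'\|.$$

*(b) Let $I$ be a union of cells with $h(\sigma)\le2|I|$, let $\varepsilon\in\{\pm1\}^I$ be constant on each cell, and let $x\in\operatorname{span}(\sigma,\mathbf 1)$. Then, as a polynomial in $t$,*
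$$\operatorname{av}_{i\in I}\xi(x+t\varepsilon_ie_i)=\xi(x)+\sum_{l=1}^r\xi_lt^l\qquad\text{with}\qquad|\xi_l|\le\omega\|x\|^{r-l}.$$

*Proof.* Let $\mathcal T_\sigma$ be the space of tensors invariant under all permutations of $\{1,\dots,n\}$ that preserve each cell. The orbit of an $r$-tuple of indices is determined by their cells and by their pattern of equalities. Hence $\dim\mathcal T_\sigma\le d:=(9r)^r$.

The unit sphere of $\mathcal T_\sigma$ has a $1/2$-net with at most $5^d$ points. Apply (W) on this net, with $t=4h(\sigma)L$. At most $2(2n+1)^h$ states have $h(\sigma)=h$. So, outside an event of probability at most
$$2\cdot5^d\sum_{h\ge1}(2n+1)^hn^{-4h}\le n^{-2},$$
we have
$$|\langle W_0,T\rangle|\le4\nu\sqrt{h(\sigma)L}\ \|T\|\qquad\text{for all }\sigma\in\Omega,\ T\in\mathcal T_\sigma. \tag{6}$$

For (a), apply (6) to $x^{\otimes r}-x'^{\otimes r}$, whose norm is at most $r\|x-x'\|$.

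For (b), the coefficient of $t^l$ in $\operatorname{av}_{i\in I}(x+t\varepsilon_ie_i)^{\otimes r}$ belongs to $\mathcal T_\sigma$. It is a sum of $\binom rl$ tensors, each equal, up to the order of the factors, to
$$\operatorname{av}_{i\in I}\ \varepsilon_i^l\,e_i^{\otimes l}\otimes x^{\otimes(r-l)}.$$
The terms of this average are orthogonal, so its norm is $|I|^{-1/2}\|x\|^{r-l}$. By (6), $W_0$ contributes at most $2^r\cdot4\nu\sqrt{2L}\,\|x\|^{r-l}$ to $|\xi_l|$.

Finally, when $r=2$, the matrix $D$ contributes at most $2\|x-x'\|$ in (a), at most $2\|x\|$ to $|\xi_1|$, and at most $1$ to $|\xi_2|$. The value of $C_0$ covers all these terms. ∎

From now on we work on the event of Lemma 6.2, and the argument is deterministic. By (2) and part (a) with $x'=0$, we have $0\le E\le(\lambda+\omega\sqrt n)^2$. Together with (3), (5) and $|\Omega|\le3^n$, this gives
$$t_{\rm mix}\le C\,t_{\rm rel}\,(nL+\lambda^2). \tag{7}$$

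### 6.2 The landscape of the fits

A *deletion* from $\sigma$ is a neighbor with one fewer non-zero entry. An *addition* is a neighbor in $\Omega$ with one more. Put $\Lambda=100r$ and $C_1=3r^2\Lambda^2$.

**Lemma 6.3.** *Let $G\ge3$ and $B=4G^4C_0^2$. Every $\sigma\in\Omega\setminus(U\cup\{0\})$ satisfies at least one of the following.*

*(i) Some deletion $\sigma'$ has $E(\sigma')\ge E(\sigma)-C_1\omega^2$.*

*(ii) Some addition $\sigma'$ has $E(\sigma')\ge E(\sigma)+G\omega^2$.*

*(iii) We have $|\sigma|\le BR$, $E(\sigma)\le BR\omega^2$ and $k_0\le BR$.*

*Proof.* In the symmetric case we may replace $\sigma$ by $-\sigma$. So we assume $\langle u,\sigma\rangle\ge0$ whenever $r$ is even. Let $S$ be the support of $\sigma$ and $s=|S|$. The sets of false and of missing coordinates are
$$F=\{i\in S:\sigma_i\ne u_i\},\qquad M=\{i\notin S:u_i\ne0\}.$$
The sets $S$, $S^c$, $F$ and $M$ are unions of cells, and $h(\sigma)=\min\{s,|F|+|M|\}$.

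Let $x=b\sigma+c\mathbf 1$ maximize $H$ on $\mathcal C_\sigma$. If $b=0$, then $x$ lies in the cone of every deletion, and (i) holds. So assume $b>0$, and put
$$Z=\|x\|^r,\qquad\rho=b\|x\|^{r-1},\qquad\hat x=x/\|x\|.$$
Optimality under rescaling, and the inequality $\|x\|\ge b\sqrt s$, give
$$\langle Y,\hat x^{\otimes r}\rangle=Z,\qquad E(\sigma)=Z^2,\qquad Z\ge\rho\sqrt s. \tag{8}$$
Since $b\le\|x\|$, the coefficients in Lemma 6.2(b) satisfy
$$\sum_{l=1}^r|\xi_l|\,b^l\le r\omega\rho. \tag{9}$$
For $i\in S$, the vector $x-b\sigma_ie_i$ lies in the cone of the corresponding deletion. Its squared norm is $\|x\|^2-\Delta$, where $\Delta=b(b+2c)\ge b^2$. Recall that
$$H(x)=2a\langle u,x\rangle^r+2\xi(x)-\|x\|^{2r}. \tag{10}$$

**Case 1: $h(\sigma)\le2|F|$.** We delete a false coordinate. For $i\in F$ we have $\sigma_iu_i\le0$, so the deletion does not decrease $\langle u,x\rangle$. This number is non-negative when $r$ is even. Hence the first term of (10) does not decrease. The last term increases by at least $\|x\|^{2r-2}\Delta\ge\rho^2$. By (9) with $I=F$ and $\varepsilon=\sigma$,
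$$\operatorname{av}_{i\in F}H(x-b\sigma_ie_i)-H(x)\ge\rho^2-2r\omega\rho\ge-r^2\omega^2.$$
So (i) holds.

In the two remaining cases $2|F|<h(\sigma)$. Then $|F|<|M|$ and $2|F|<s$, which imply
$$h(\sigma)\le2|M|,\qquad\langle u,\sigma\rangle\ge s-2|F|\ge1,\qquad s\le k-|M|+|F|<k. \tag{11}$$
In particular $\langle u,x\rangle\ge b\langle u,\sigma\rangle\ge b$.

**Case 2: $2|F|<h(\sigma)$ and $\rho\le\Lambda\omega$.** We average over all deletions. Let
$$f(t)=\operatorname{av}_{i\in S}H(x+t\sigma_ie_i).$$
Since $b>0$ is optimal, $f'(0)=\langle\nabla H(x),\sigma\rangle/s=0$. Thus $f(-b)-f(0)$ equals the Taylor remainder $f(-b)-f(0)+bf'(0)$. We bound this remainder for each term of (10).

For $t\in[-b,0]$ we have $\langle u,x\rangle+t\sigma_iu_i\ge0$. So the first term is convex in $t$, and its remainder is non-negative. By (9) with $I=S$, the remainder of the second term is at least $-2r\omega\rho$.

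On the same interval $\|x+t\sigma_ie_i\|\le\|x\|$, so the second derivative of $\|x+t\sigma_ie_i\|^{2r}$ is at most $2r(2r-1)\|x\|^{2r-2}$. The remainder of the third term is therefore at least $-2r^2\rho^2$. Altogether,
$$f(-b)-f(0)\ge-2r\omega\rho-2r^2\rho^2\ge-C_1\omega^2,$$
and (i) holds.

**Case 3: $2|F|<h(\sigma)$ and $\rho>\Lambda\omega$.** We add a missing coordinate. Put
$$p=\langle u,\hat x\rangle>0,\qquad g=ap^{r-1}.$$
By Lemma 6.2(a) and (8), $|\xi(\hat x)|\le\omega\sqrt s\le Z/\Lambda$. Since $Z=gp+\xi(\hat x)$, we get
$$1-\frac1\Lambda\le\frac{gp}Z\le1+\frac1\Lambda. \tag{12}$$

We first bound the two fitted levels $y_1=(b+c)\|x\|^{r-1}$ and $y_0=c\|x\|^{r-1}$. Note that $y_1-y_0=\rho$. For $(I,\varepsilon)$ as in Lemma 6.2(b), differentiating (10) gives
$$\frac{\operatorname{av}_{i\in I}\varepsilon_i\,\partial_iH(x)}{2r\|x\|^{r-1}}\le g\operatorname{av}_{i\in I}\varepsilon_iu_i+\omega-\|x\|^{r-1}\operatorname{av}_{i\in I}\varepsilon_ix_i.$$
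For $I=S$ and $\varepsilon=\sigma$, the left side is zero. So $y_1\le g+\omega$.

If $c>0$, we are in the binary model, and $x+t\mathbf 1_{S^c}\in\mathcal C_\sigma$ for small $|t|$. So the left side also vanishes for $I=S^c$ and $\varepsilon=1$, a choice allowed by (11) because $M\subset S^c$. Since $s<k\le n/3$, we obtain
$$y_0\le g\frac{|M|}{n-s}+\omega\le\frac g2+\omega.$$
The bound $y_0\le g/2+\omega$ is trivial if $c=0$. As $y_1\ge\rho>\Lambda\omega$ and $\Lambda\ge200$, we conclude that
$$\omega\le\frac g{\Lambda-1},\qquad y_0+y_1\le1.52\,g. \tag{13}$$

For $i\in M$, let $x^i=x+bu_ie_i$. It lies in the cone of $\sigma+u_ie_i$, which belongs to $\Omega$ since $s<k$. Its squared norm is $\|x\|^2+\Delta$. Write $\hat x^i=x^i/\|x^i\|$ and $p'=\langle u,\hat x^i\rangle$. The number $p'$ is positive and does not depend on $i$.

*The signal.* Put $v_0=py_0/Z$ and $v_1=py_1/Z$. The vectors $v=px/\|x\|$ and $v'=px^i/\|x\|$ differ only at coordinate $i$, where they equal $u_iv_0$ and $u_iv_1$. Since $2\langle u,v\rangle-\|v\|^2=p^2$, we have
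$$p'^2\ge2\langle u,v'\rangle-\|v'\|^2=p^2+(v_1-v_0)(2-v_0-v_1).$$
By (12) and (13), $v_0+v_1\le1.6$. Also $v_1-v_0=p\rho/Z$. Hence
$$a(p'^r-p^r)\ge ap^{r-2}(p'^2-p^2)\ge0.4\,\frac{g\rho}Z. \tag{14}$$

*The noise.* By (13), $\Delta/\|x\|^2=\rho(y_0+y_1)/Z^2\le2g\rho/Z^2$. Therefore
$$0\le1-\frac{\|x\|^r}{\|x^i\|^r}\le\frac r2\cdot\frac{\Delta}{\|x\|^2}\le\frac{rg\rho}{Z^2}.$$
Use (9) with $I=M$ and $\varepsilon=u$, and then $|\xi(\hat x)|\le Z/\Lambda$ and (13). This gives
$$\Big|\operatorname{av}_{i\in M}\xi(\hat x^i)-\xi(\hat x)\Big|\le\frac{r\omega\rho}Z+\frac Z\Lambda\cdot\frac{rg\rho}{Z^2}\le0.03\,\frac{g\rho}Z. \tag{15}$$

By (14) and (15), some $i\in M$ satisfies $\langle Y,(\hat x^i)^{\otimes r}\rangle\ge Z+g\rho/(3Z)$. By (2), the corresponding addition $\sigma'$ has
$$E(\sigma')\ge E(\sigma)+\tfrac23g\rho\ge E(\sigma)+g\omega.$$
If $g\ge G\omega$, this is (ii).

Suppose finally that $g<G\omega$. Then $p^2=(g/a)^{2/(r-1)}\le G^2C_0^2R$. By (8) and (12),
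$$E(\sigma)=Z^2\le4g^2p^2\le BR\omega^2,\qquad1\le s\le Z^2/\rho^2\le BR.$$
This proves (iii) in the signed model. In the binary model the unit vector $\mathbf 1/\sqrt n$ lies in $\mathcal C_\sigma$. Lemma 6.2(a), applied to the configuration $0$, gives $Z\ge a(k^2/n)^{r/2}-\omega$. Since $\omega\le Z/\Lambda$, (12) yields $a(k^2/n)^{r/2}\le2ap^r$. So $k^2/n\le2p^2\le BR$, and (iii) holds. ∎

It remains to treat the empty configuration.

**Lemma 6.4.** *Let $G$ and $B$ be as in Lemma 6.3. If $k_0>BR$, then $\sigma=0$ satisfies (ii).*

*Proof.* The assumption gives
$$a^2k_0^{r-1}=L(k_0/R)^{r-1}\ge BL=4G^4\omega^2\ge(18\omega)^2. \tag{16}$$
Fix $i$ with $u_i\ne0$ and let $\sigma'=u_ie_i$. By (16), it suffices to show that $E(\sigma')-E(0)\ge a^2k_0^{r-1}/4$. In the signed model this follows from $E(0)=0$ and $E(\sigma')\ge(a-\omega)^2$.

In the binary model, let $x_0=\mathbf 1/\sqrt n$, and let $x_1$ be the normalized projection of $u$ on $\operatorname{span}(e_i,\mathbf 1)$. This projection equals $1$ at $i$ and $(k-1)/(n-1)$ elsewhere, so $x_1\in\mathcal C_{\sigma'}$. The numbers $q_j=\langle u,x_j\rangle^2$ satisfy
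$$q_0=\frac{k^2}n,\qquad q_1=1+\frac{(k-1)^2}{n-1},\qquad q_1-q_0=\frac{(n-k)^2}{n(n-1)}\in\Big[\frac49,1\Big].$$
In particular $q_1\ge k_0$. Since $\langle x_0,x_1\rangle=\sqrt{q_0/q_1}\ge q_0/q_1$, we have $\|x_1-x_0\|^2\le2/q_1$.

Put $Z_j=\langle Y,x_j^{\otimes r}\rangle$. Lemma 6.2(a) for $\sigma'$ and (16) give
$$Z_1-Z_0\ge\tfrac49\,aq_1^{r/2-1}-\omega\sqrt{2/q_1}\ge\tfrac13\,aq_1^{r/2-1},\qquad Z_1\ge aq_1^{r/2}-\omega\ge\tfrac34\,aq_1^{r/2}.$$
Therefore
$$E(\sigma')-E(0)\ge Z_1^2-(Z_0)_+^2\ge Z_1\min\{Z_1,Z_1-Z_0\}\ge\tfrac14a^2q_1^{r-1}\ge\tfrac14a^2k_0^{r-1}.\qquad∎$$

We now fix the constants. Let $C_2=6^r+2C_0^2$, and for $\kappa\ge\kappa_0$ define $G$ by
$$\kappa_0=\beta\max\{C_1C_0^2,C_2\}+2A+3,\qquad G=\max\Big\{3,\frac{\kappa+2A+3}{\beta C_0^2}\Big\}.$$
By (3), the move in (i) increases $\ln w$ by at least $(\kappa-\beta C_1C_0^2-2A)L$. The move in (ii) increases it by at least $(\beta GC_0^2-\kappa-2A)L$. In both cases,
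$$w(\sigma')\ge n^3w(\sigma). \tag{17}$$

### 6.3 Proof of Theorem 3.1

Suppose that $k_0>BR$. Then alternative (iii) is impossible. By Lemmas 6.3 and 6.4, every $\sigma\notin U$ has a neighbor satisfying (17). So $w$ has no local maximum outside $U$, and Lemma 6.1 applies with $\mathcal R=U$.

Its first claim gives $\mu(U)\ge1-2n^{-2}$. Its second claim gives the inequality in (4) with $\Gamma=4$, so $t_{\rm rel}\le16n$. The bound on $t_{\rm mix}$ follows from (7). ∎

### 6.4 Proof of Theorem 3.2

If $k_0>BR$, the first two claims were proved in Section 6.3 and the last one is void. So assume $k_0\le BR$. In particular $R\ge1/B$, so any fixed power of $n$ is at most $n^{O(R)}$. The constants $C_3,\dots,C_7$ below depend only on $(r,\nu,\beta,A,\kappa)$.

**The exceptional states.** Let $\mathcal B$ consist of $0$ and of the states outside $U$ that satisfy (iii). Since $a^2R^r=RL$, we have
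$$E(0)\le2a^2k_0^r+2\omega^2\le2B^rRL+2\omega^2.$$
Thus every $\sigma\in\mathcal B$ has $|\sigma|\le BR$ and $E(\sigma)\le C_3RL$. As $|\mathcal B|\le(2n+1)^{BR}$, it follows that
$$w(\mathcal B)\le n^{C_4R}. \tag{18}$$
By Lemma 6.3 and (17), Lemma 6.1 applies with $\mathcal R=\mathcal B\cup U$.

**Concentration.** Let $u^{(j)}$ be obtained by keeping the first $j$ non-zero entries of $u$. Using the unit vector $u^{(j)}/\sqrt j$ in (2), we get
$$\sqrt{E(u^{(j)})}\ge aj^{r/2}-\omega\sqrt j=\sqrt{jL}\,\big((j/R)^{(r-1)/2}-C_0\big).$$
Hence, for a suitable $C_5$,
$$w(u^{(j)})\ge n^{\kappa j-A}\qquad\text{if }C_5R\le j\le k. \tag{19}$$
If $k\ge CR$ with $C$ large enough, (18) and (19) give $w(\mathcal B)\le n^{-2}w(u)$. By the first claim of Lemma 6.1,
$$\mu(U)\ge\frac{1-2n^{-2}}{1+n^{-2}}\ge1-\frac1n.$$

**Upper bound.** Join $\tau\in\mathcal B$ to $u$ by deleting its entries one at a time, and then following $u^{(1)},\dots,u^{(k)}$. After erasing loops, this is a simple path of length at most $2n$.

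Every state satisfies $w(\sigma)\ge n^{-\kappa|\sigma|-A}$. We use this bound for the states of size at most $\max\{B,C_5\}R$, and (19) for the others. It follows that all weights along the path are at least $n^{-C_6R}$. By the Cauchy–Schwarz inequality,
$$(\varphi(\tau)-\varphi(u))^2\le2n^{1+C_6R}\,\mathcal D(\varphi).$$
For $\varphi$ constant on $U$, the two claims of Lemma 6.1 and (18) now give
$$\sum_\sigma w(\sigma)(\varphi(\sigma)-\varphi(u))^2\le8\mathcal D(\varphi)+4\sum_{\tau\in\mathcal B}w(\tau)(\varphi(\tau)-\varphi(u))^2\le n^{C_7R}\,\mathcal D(\varphi).$$
The upper bound on $t_{\rm mix}$ follows from (4) and (7).

**Lower bound.** Assume $R\ge k_0$ and put $s=\lceil R\rceil$, so that $s\le2R\le k$. Let $|\sigma|=s$, and let $x\in\mathcal C_\sigma$ be a unit vector. In the signed model, $\langle u,x\rangle^2\le s$. In the binary model, projecting $u$ on $\operatorname{span}(\sigma,\mathbf 1)$ gives
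$$\langle u,x\rangle^2\le s+\frac{k^2}{n-s}\le3s.$$
In both cases,
$$E(\sigma)\le2a^2(3s)^r+2\omega^2s\le C_2sL.$$
By the choice of $\kappa_0$,
$$\sum_{|\sigma|=s}w(\sigma)\le(2n)^s\,n^{A+(\beta C_2-\kappa)s}\le n^{-s-A}\le n^{-s}w(0).$$

Reversibility gives $P^t(0,\sigma)\le w(\sigma)/w(0)$ for all $t$. So the chain started at $0$ visits the level $\{|\sigma|=s\}$ within $t$ steps with probability at most $tn^{-s}$. It cannot reach $U$ without visiting this level. For $t\le n^R/2$ we therefore have $P^t(0,U)\le1/2$, whereas $\mu(U)\ge1-1/n$. Hence $t_{\rm mix}\ge n^R/2$. ∎
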